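# A SHORT PROOF OF THE SUBDIFFERENTIAL FORMULAE FOR LORENTZ INVARIANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb{R}^n\times\mathbb{R}$ that is unchanged by orthogonal transformations of its first argument has the form $f\circ\beta$, with $f$ a symmetric function of two variables. Sendov expressed the regular, proximal, approximate, horizon and Clarke subdifferentials of $f\circ\beta$ through those of $f$. We give a short proof of all five formulae. The first two come from applying the triangle inequality twice, the next two from one passage to the limit, and the last from an orthogonal projection. With Clarke subgradients defined by normals to the epigraph, the proof holds for every symmetric $f:\mathbb{R}^2\to[-\infty,+\infty]$.

**Key words and phrases:** Lorentz cone, second-order cone, spectral function, regular subdifferential, proximal subdifferential, limiting subdifferential, Clarke subdifferential.

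**AMS Subject Classification.** Primary 49J52; Secondary 58C20.

## 1. Introduction and notation

Let $n\ge1$. A function $g:\mathbb{R}^n\times\mathbb{R}\to[-\infty,+\infty]$ is *Lorentz invariant* if $g(Ux,t)=g(x,t)$ for every orthogonal matrix $U$. A function given on an invariant subset is extended by $+\infty$. Since $g$ depends only on $\|x\|$ and $t$, we can write $g=f\circ\beta$, where $f(a,b)=f(b,a)$ and

$$\beta(x,t)=\frac{1}{\sqrt2}\,(t+\|x\|,\ t-\|x\|).$$

As in [7], for nonzero $z\in\mathbb{R}^n$ put

$$d_z^*(a,b)=\Big(\frac{a-b}{\sqrt2}\,\frac{z}{\|z\|},\ \frac{a+b}{\sqrt2}\Big).$$

Our subject is the following result, which collects Theorems 6.5, 8.5, 9.1 and 10.2 of Sendov [7]. Each subdifferential is defined in the section that treats it.

**Theorem 1.1.** *Let $f:\mathbb{R}^2\to[-\infty,+\infty]$ be symmetric. Let $\partial^\#$ be the regular, proximal, approximate or horizon subdifferential, or the Clarke subdifferential defined by (5.1). Then*

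*(i) for $x\ne0$,*
$$\partial^\#(f\circ\beta)(x,t)=\{d_x^*(a,b)\mid (a,b)\in\partial^\# f(\beta(x,t))\};$$

*(ii) for $x=0$,*
$$\partial^\#(f\circ\beta)(0,t)=\{d_z^*(a,b)\mid (a,b)\in\partial^\# f(\beta(0,t)),\ z\neq0\}.$$

The Clarke case is stated in [7] for lower semicontinuous functions, an assumption we shall not need. The other topics of [7], such as conjugation and second derivatives, are not considered here.

The theorem is modelled on Lewis's formula for functions of eigenvalues [4]. In [7], regular subgradients are found by a chain rule when $x\neq0$ and by a separate calculation when $x=0$, and the passage to the limit is divided into six subcases. The Clarke formula is proved twice. The Lipschitz proof uses Rademacher's theorem. The lower semicontinuous proof uses a representation by approximate and horizon subgradients and a six-part lemma on sums, hulls and closures.

Lourenço and Takeda [5] extended the formulae to Euclidean Jordan algebras, using a commutation principle, majorization and directional derivatives of eigenvalues. Bùi, Bùi and Clason [1] work in abstract spectral decomposition systems and proceed through normal cones to spectral sets. The shortest earlier argument we know, and the closest to ours, is that of Drusvyatskiy and Paquette [3], written for lower semicontinuous functions of symmetric matrices. They compute the Moreau envelope and the proximal mapping of a spectral function, and characterize a subgradient $v$ at $p$ by the behaviour of the envelope along the ray $p+\alpha v$. Their method gives only one inclusion for the Clarke subdifferential [3, Remark 4.3].

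From [3] we take the idea of using nonexpansiveness at the point $p+\alpha v$. Our observation is that, for a single value of $\alpha$, this already gives the subgradient inequality; see (3.1). No envelope, proximal mapping or chain rule is then needed. For Clarke subgradients we project the normal cone of the epigraph onto a subspace, which replaces both arguments of [7]. The remaining ingredients are known. Orthogonality of subgradients to orbits and the use of compactness go back to [4], and applying the result in one more dimension to the epigraph is a device of [1].

The proof of Theorem 1.1 uses only the definitions. One textbook fact is quoted at the end, to restate the result in the language customary for Lipschitz functions.

## 2. The decomposition maps

It is convenient to rotate $\mathbb{R}^2$ and to let $t$ be a vector, so that epigraphs fit the same setting as functions. Fix $m\ge1$. For $x\in\mathbb{R}^n$, $s\in\mathbb{R}$, $t\in\mathbb{R}^m$ and a unit vector $u\in\mathbb{R}^n$, define

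$$\gamma(x,t)=(\|x\|,t),\qquad L_u(s,t)=(su,t),\qquad R(s,t)=(-s,t).$$

Let $S(x)$ be the set of unit vectors $u$ with $x=\|x\|u$. It is $\{x/\|x\|\}$ if $x\ne0$, and the whole unit sphere if $x=0$. Thus $p=(x,t)$ satisfies $p=L_u\gamma(p)$ exactly when $u\in S(x)$.

The triangle inequality gives

$$\|\gamma(q)-\gamma(p)\|\le\|q-p\|. \tag{2.1}$$

For unit vectors $u$ and $w$ we have (compare [7, Lemma 5.3])

$$L_u^TL_w(s,t)=(\langle u,w\rangle s,\ t). \tag{2.2}$$

In particular, each $L_u$ is a linear isometry.

From now on $\varphi:\mathbb{R}\times\mathbb{R}^m\to[-\infty,+\infty]$ is any function with $\varphi\circ R=\varphi$, and $g=\varphi\circ\gamma$. Then $g\circ L_u=\varphi$ for all $u$. We shall prove that, at every point $p=(x,t)$,

$$\partial^\# g(p)=\{L_uc\mid u\in S(x),\ c\in\partial^\#\varphi(\gamma(p))\}. \tag{2.3}$$

This contains Theorem 1.1. Indeed, take $m=1$ and $\varphi=f\circ Q$, where $Q$ is the orthogonal map $Q(s,t)=(t+s,t-s)/\sqrt2$. Then $\beta=Q\gamma$ and $d_z^*=L_{z/\|z\|}Q^T$. Also $\partial^\#\varphi(a)=Q^T\partial^\#f(Qa)$, because every definition below involves only the Euclidean structure.

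Where a function is infinite, its horizon subdifferential is $\{0\}$ and the other four are empty, by convention. Formula (2.3) is trivial at such points, so we consider only points where the value is finite.

## 3. The regular and proximal subdifferentials

Let $h$ be an extended-real-valued function on a Euclidean space, finite at $p$. A vector $v$ is a *regular subgradient*, $v\in\hat\partial h(p)$, if for each $\varepsilon>0$

$$h(q)-h(p)-\langle v,q-p\rangle\ge-\varepsilon\|q-p\|\quad\text{for all $q$ near $p$.}$$

It is a *proximal subgradient*, $v\in\partial_ph(p)$, if the same holds with right-hand side $-\rho\|q-p\|^2$ for some $\rho>0$. Proximal subgradients are regular. In this section $\partial^\#$ is either $\hat\partial$ or $\partial_p$.

**Lemma 3.1 (Lifting).** *For every unit vector $u$ and every $a\in\mathbb{R}\times\mathbb{R}^m$,*
$$L_u\,\partial^\#\varphi(a)\subseteq\partial^\#g(L_ua).$$

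*Proof.* Let $c\in\partial^\#\varphi(a)$, and put $p=L_ua$ and $v=L_uc$. Replacing $(u,a,c)$ by $(-u,Ra,Rc)$ preserves the hypothesis and changes neither $p$ nor $v$. So we may assume that the first coordinates of $a$ and $c$ satisfy either $a_1>0$, or $a_1=0$ and $c_1\ge0$. Choose $\alpha>0$ with $a_1+\alpha c_1\ge0$. Then

$$\gamma(p)=a\qquad\text{and}\qquad\gamma(p+\alpha v)=a+\alpha c.$$

By (2.1) at these two points, every $q$ satisfies

$$\|\gamma(q)-a\|\le\|q-p\|\qquad\text{and}\qquad\|\gamma(q)-a-\alpha c\|\le\|q-p-\alpha v\|.$$

Square the second inequality, cancel $\alpha^2\|c\|^2=\alpha^2\|v\|^2$, and discard the nonnegative term $\|\gamma(q)-a\|^2$. The result is

$$\langle v,q-p\rangle\le\langle c,\gamma(q)-a\rangle+\frac{1}{2\alpha}\|q-p\|^2. \tag{3.1}$$

Hence

$$g(q)-g(p)-\langle v,q-p\rangle\ \ge\ \big[\varphi(\gamma(q))-\varphi(a)-\langle c,\gamma(q)-a\rangle\big]-\frac{1}{2\alpha}\|q-p\|^2.$$

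Since $\|\gamma(q)-a\|\le\|q-p\|$, for $q$ near $p$ the bracket is at least $-\varepsilon\|q-p\|$ in the regular case, and at least $-\rho\|q-p\|^2$ in the proximal case. Thus $v\in\partial^\#g(p)$. □

**Theorem 3.2.** *Formula (2.3) holds for the regular and the proximal subdifferential.*

*Proof.* Lemma 3.1 with $a=\gamma(p)$ gives the inclusion $\supseteq$.

Conversely, let $v=(y,r)\in\partial^\#g(p)$. We first find $u\in S(x)$ with $y\in\mathbb{R}u$. This is clearly possible if $x=0$. Otherwise let $u=x/\|x\|$. For a unit vector $w\perp u$, the function $g$ is constant on the circle

$$q(\theta)=\big(\|x\|(u\cos\theta+w\sin\theta),\ t\big).$$

The subgradient inequality gives $\theta\|x\|\langle y,w\rangle\le o(|\theta|)$ for both signs of $\theta$. So $\langle y,w\rangle=0$ for all such $w$, and $y\in\mathbb{R}u$.

Now $p=L_u\gamma(p)$ and $v=L_uc$ for some $c$. Since $L_u$ is an isometry and $g\circ L_u=\varphi$, the subgradient inequality for $v$, restricted to the range of $L_u$, says that $c\in\partial^\#\varphi(\gamma(p))$. □

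**Note 3.3.** The proof of Lemma 3.1 also shortens the corresponding step in the matrix setting of [3]. Let $f$ be a permutation invariant function on $\mathbb{R}^n$, let $c\in\hat\partial f(a)$, and put $X=U(\operatorname{Diag}a)U^T$ and $V=U(\operatorname{Diag}c)U^T$ with $U$ orthogonal. Permute coordinates so that $a$ is nonincreasing, and $c$ is nonincreasing on each block of equal entries of $a$. The ordered eigenvalue map then satisfies $\lambda(X+\alpha V)=a+\alpha c$ for all small $\alpha\ge0$. It is nonexpansive for the Frobenius norm [3, Theorem 3.1], so the same calculation gives $V\in\hat\partial(f\circ\lambda)(X)$.

## 4. The approximate and horizon subdifferentials

Consider the vectors $v=\lim\tau_kv^k$, where

$$v^k\in\hat\partial h(p^k),\qquad p^k\to p,\qquad h(p^k)\to h(p).$$

Those obtained with $\tau_k\equiv1$ form the *approximate subdifferential* $\partial h(p)$. Those obtained with $\tau_k\downarrow0$, together with the zero vector, form the *horizon subdifferential* $\partial^\infty h(p)$.

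**Theorem 4.1.** *Formula (2.3) holds for the approximate and the horizon subdifferential.*

*Proof.* We treat both at once, since the sequence $\tau_k$ is never altered. In the horizon case the zero vector belongs to both sides. Put $a=\gamma(p)$.

Let $u\in S(x)$ and $c=\lim\tau_kc^k$, where $c^k\in\hat\partial\varphi(a^k)$, $a^k\to a$ and $\varphi(a^k)\to\varphi(a)$. Lemma 3.1 gives $L_uc^k\in\hat\partial g(L_ua^k)$. Moreover $L_ua^k\to p$ and $g(L_ua^k)=\varphi(a^k)\to g(p)$. Hence $L_uc\in\partial^\#g(p)$.

Conversely, let $v=\lim\tau_kv^k$, where $v^k\in\hat\partial g(p^k)$, $p^k=(x^k,t^k)\to p$ and $g(p^k)\to g(p)$. By Theorem 3.2,

$$v^k=L_{u^k}c^k\quad\text{with}\quad u^k\in S(x^k),\quad c^k\in\hat\partial\varphi(\gamma(p^k)).$$

Pass to a subsequence along which $u^k\to u$. Then $u\in S(x)$, and

$$\tau_kc^k=L_{u^k}^T(\tau_kv^k)\to L_u^Tv=:c.$$

Since $\gamma(p^k)\to a$ and $\varphi(\gamma(p^k))=g(p^k)\to\varphi(a)$, we have $c\in\partial^\#\varphi(a)$. Finally, $v=\lim L_{u^k}(\tau_kc^k)=L_uc$. □

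## 5. Clarke subgradients

Let $\delta_C$ be the function equal to $0$ on a set $C$ and to $+\infty$ elsewhere. The *normal cone* to $C$ at $p\in C$ is $N_C(p)=\partial\delta_C(p)$, the set of limits of regular normals at points of $C$ tending to $p$. As in [7, Section 10], the *Clarke subdifferential* is

$$\partial^ch(p)=\{v\mid(v,-1)\in\operatorname{cl}\operatorname{conv}N_{\operatorname{epi}h}(p,h(p))\}. \tag{5.1}$$

**Theorem 5.1.** *Formula (2.3) holds for the Clarke subdifferential (5.1).*

*Proof.* Use the maps $\gamma$, $L_u$ and $R$ with $m+1$ in place of $m$. Then $\operatorname{epi}\varphi$ is invariant under $R$, and $\delta_{\operatorname{epi}g}=\delta_{\operatorname{epi}\varphi}\circ\gamma$. Let $N$ be the normal cone to $\operatorname{epi}g$ at $(x,t,g(p))$, and let $K$ be the normal cone to $\operatorname{epi}\varphi$ at $(\|x\|,t,g(p))$. Theorem 4.1 gives

$$N=\bigcup_{u\in S(x)}L_uK.$$

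We claim that

$$\operatorname{cl}\operatorname{conv}N=\bigcup_{u\in S(x)}L_u(\operatorname{cl}\operatorname{conv}K). \tag{5.2}$$

The inclusion $\supseteq$ holds because $L_u$ is linear and continuous. If $x\ne0$, only one isometry $L_u$ is involved, and equality is clear.

Let $x=0$. Then $R$ fixes $(0,t,g(p))$ and preserves $\operatorname{epi}\varphi$, so $RK=K$. By (2.2), for any unit vectors $u,w$ and any $c\in K$, the point $L_u^TL_wc$ lies on the segment from $c$ to $Rc$. Thus $L_u^TN\subseteq\operatorname{conv}K$, and so

$$L_u^T(\operatorname{cl}\operatorname{conv}N)\subseteq\operatorname{cl}\operatorname{conv}K\quad\text{for every unit vector }u.$$

Any $\nu\in\operatorname{cl}\operatorname{conv}N$ lies in the range of some $L_u$, because these ranges cover the whole space. Hence $\nu=L_u(L_u^T\nu)\in L_u(\operatorname{cl}\operatorname{conv}K)$, which proves (5.2).

The maps $L_u$ leave the last coordinate unchanged. Taking the vectors in (5.2) whose last coordinate is $-1$ gives (2.3). □

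This completes the proof of Theorem 1.1.

For a function $h$ that is finite and Lipschitz near $p$, the Clarke subdifferential is often introduced through the directional derivative

$$h^\circ(p;w)=\limsup_{q\to p,\ \tau\downarrow0}\frac{h(q+\tau w)-h(q)}{\tau}.$$

The two approaches agree. For such $h$, the set (5.1) is nonempty, compact and convex, and its support function is $h^\circ(p;\cdot)$; see [2, Sections 2.1 and 2.4] and [6, Theorems 8.49 and 9.13]. So Theorem 5.1 includes the Lipschitz formula [7, Theorem 6.5]. It also gives the formulae of [7, Theorem 6.2 and Corollary 6.6], which we state with $d_z$ denoting the adjoint of $d_z^*$.

**Corollary 5.2 (Clarke directional derivative).** *Let $f$ be symmetric, and finite and Lipschitz near $\beta(x,t)$. For every direction $(y,r)$,*

$$(f\circ\beta)^\circ((x,t);(y,r))=\begin{cases}f^\circ(\beta(x,t);d_x(y,r))&\text{if }x\ne0,\\[4pt] \max\limits_{z\ne0}f^\circ(\beta(0,t);d_z(y,r))&\text{if }x=0.\end{cases}$$

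*Proof.* By (2.1), $f\circ\beta$ is Lipschitz near $(x,t)$. Maximize $\langle\cdot,(y,r)\rangle$ over both sides of the Clarke formula in Theorem 1.1, using $\langle d_z^*c,(y,r)\rangle=\langle c,d_z(y,r)\rangle$. □
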